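# On the Minimax Complexity of Cyclic Hierarchical Federated Learning for Every Ring and Every Heterogeneity Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cyclic Hierarchical Federated Learning (CHFL), clients are grouped into edges, and the edges train one after another around a ring. Existing theory gives upper bounds for one algorithm in terms of two heterogeneity constants. It does not say what a given ring can achieve, or which ring should be built. We determine the minimax number of global rounds, up to logarithmic factors, for every grouping, every fixed ring order, every noise level and every pattern of similarity among clients that a seminorm can express. The answer is $\tilde\Theta(1+S/v)$ for strongly convex, general convex and non-convex objectives. Here $S$ is the number of exact gradient steps a single machine would need, and $v$ is given by an explicit shortest-path problem on the ring. The lower bound covers all randomized algorithms. The matching algorithms need a minimum number of gradient calls per edge round, which can be bounded independently of the accuracy. We then study the clustering problem under label skew. With $n$ data shards and $R$ edge rounds, a uniformly random ring attains the best possible $v$ up to a factor $O(R\log n)$, and guaranteeing a factor $R^{1-\gamma}$ is NP-hard for every $\gamma>0$.

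## 1 Introduction

Federated Learning (FL) trains a shared model on data that stay with the clients (McMahan et al., 2017). Hierarchical FL inserts a layer of edge servers above the clients (Liu et al., 2020). In its cyclic form, $M$ edges with $N$ clients each form a ring. Each edge runs $R$ edge rounds, in which every client computes $K$ stochastic gradients, and then hands over to the next edge.

The paper *On the Convergence of Cyclic Hierarchical Federated Learning with Heterogeneous Data*, cited below as [CHFL], analyzes local SGD on this architecture. Its bounds depend on an intra-edge constant $\sigma_c$ and an inter-edge constant $\sigma_g$. It compares their coefficients to choose between two opposite policies: grouping similar clients, or making the edges alike.

Upper bounds for one algorithm cannot certify that a rate or a policy is optimal. The two constants also omit relevant information. As we show, merely reordering the same edges can change the complexity by a factor of order $M$. Our contributions are the following.

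- **The complexity of every ring.** We attach a number $v$ to each ring and prove that, up to logarithms, one global round is worth $v$ exact gradient steps (Theorem 4.1). The formula covers plain smoothness, Hessian similarity and label skew, with or without noise.
- **Acceleration with changing surrogates.** Short stretches of a ring give coarse approximations of the objective, long stretches give better ones, and all of them change as training moves on. We give an accelerated method that uses every scale at once with polylogarithmic overhead.
- **The clustering problem.** Under label skew, no policy improves $v$ over a random assignment by more than $O(R\log n)$, even if it knows all label histograms. Removing the dependence on $R$ is NP-hard (Theorem 4.3).

## 2 Related Work

### 2.1 Hierarchical Federated Learning

Client-to-edge assignment is usually posed as minimizing a distance between label histograms (Lee et al., 2020; Mhaisen et al., 2021; Deng et al., 2021). These distances are proxies for convergence speed. Our quantity $v$ is also computed from the histograms, and it determines the minimax complexity.

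For a star network with one Hessian-similarity constant, Arjevani & Shamir (2015) prove lower bounds and Kovalev et al. (2022) give a matching sliding method. Wang (2026) studies this setting with capped participation, and Sokolov et al. (2026) use two similarity constants for nested finite sums. Kovalev & Borodich (2024) extend sliding to many convex components, with an overhead exponential in the number of levels. Our method has logarithmically many levels, so that overhead would be polynomial here.

### 2.2 Cyclic/Sequential Federated Learning

Cho et al. (2023) and Crawshaw & Liu (2024) prove upper bounds under cyclic participation. Li & Lyu (2025) prove sharp bounds for sequential local SGD. The closest work is Tyurin (2025), which finds optimal non-convex time complexities under arbitrary availability, without logarithmic loss. It treats the two extreme cases of identical and unrelated clients. Grouping and ordering matter between these extremes.

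**Table 1:** Comparison with earlier work (SC: strongly convex, GC: general convex, NC: non-convex).

| Work | Heterogeneity model | Lower bound |
|---|---|---|
| [CHFL] | two constants | none |
| Li & Lyu (2025) | one constant | one algorithm; SC, GC |
| Crawshaw & Liu (2024) | smoothness only | none |
| Tyurin (2025) | identical or unrelated clients | zero-respecting algorithms; NC |
| **This paper** | any seminorm profile | randomized algorithms; SC, GC, NC |

We build on several known techniques. The lower bound uses the flat regions and random rotations of Woodworth & Srebro (2016), the non-convex chain and radial cutoff of Carmon et al. (2020), and the Bernoulli oracle of Arjevani et al. (2023). Its duality step is in the spirit of Donoho (1994). The algorithms use nested control variates (Zhou et al., 2018), Tseng's (2008) form of Nesterov's method, and the treatment of delayed feedback as a correction to a hint (Flaspohler et al., 2021).

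## 3 Preliminary on Cyclic HFL

### 3.1 Notations

There are $n=MN$ clients with objectives $F_1,\dots,F_n$. For $a\in\mathbb R^n$, put $F_a=\sum_j a_jF_j$. The global objective is $f=F_{\bar a}$ with $\bar a=(1/n,\dots,1/n)$, and $f^*=\inf f$. Edge $i$ has client set $\mathcal N_i$ and average objective $f_i$. Training starts at $0$. The letters $c,C$ denote positive absolute constants, except that $c$ also indexes labels.

### 3.2 Assumptions

**Assumption 3.1** (Bounded variance). A call to client $j$ at $x$ uses a fresh independent seed and returns a vector with mean $\nabla F_j(x)$ and variance at most $\sigma^2$.

**Assumption 3.2** (Heterogeneity profile). We are given a seminorm $\rho$ on $\mathbb R^n$ with $L:=\rho(\bar a)>0$ and $\rho(a)\ge L|\sum_ja_j|$. For every $a$, the gradient $\nabla F_a$ is $\rho(a)$-Lipschitz.

The inequality on $\rho$ only says that identical $L$-smooth clients are allowed. Three examples follow.

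- *Plain smoothness* of each client is $\rho(a)=L\|a\|_1$.
- *Two-level similarity.* Suppose $f$, $f_i-f$ and $F_j-f_i$ are $L$-, $\delta_g$- and $\delta_c$-smooth. With $s=\sum_ja_j$ and $s_i=\sum_{j\in\mathcal N_i}a_j$, take
$$\rho(a)=L|s|+\delta_g\sum_i\Big|s_i-\frac sM\Big|+\delta_c\sum_i\sum_{j\in\mathcal N_i}\Big|a_j-\frac{s_i}N\Big|.\tag{1}$$
- *Label skew.* Each client holds $B$ single-label shards, and all shards with the same label have the same $L$-smooth objective. We treat shards as the clients of the general model, so $N$ becomes $NB$ and $n=MNB$. The shards of one client must stay in one edge. The profile is $\rho(a)=L\sum_c|\sum_{j\text{ has label }c}a_j|$.

**Assumption 3.3** (Objective class). One row of the following table holds. The row also defines the goal and three parameters $S,q,\nu$.

| Class | Condition | Goal | $S$ | $q$ | $\nu$ |
|---|---|---|---|---|---|
| SC | $f$ is $\mu$-strongly convex, $f(0)-f^*\le\Delta$ | $\mathbb Ef(\hat x)-f^*\le\epsilon$ | $\sqrt{L/\mu}$ | 2 | $L\epsilon/S$ |
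| GC | $f$ is convex, $\lVert x^*\rVert\le D$ | $\mathbb Ef(\hat x)-f^*\le\epsilon$ | $\sqrt{LD^2/\epsilon}$ | 2 | $L\epsilon/S$ |
| NC | $f(0)-f^*\le\Delta$ | $\mathbb E\lVert\nabla f(\hat x)\rVert^2\le\epsilon$ | $L\Delta/\epsilon$ | 1 | $\epsilon$ |

A single machine needs about $S$ gradient steps and tolerates variance about $\nu$ in each. We assume no bound on $\sigma_c$ or $\sigma_g$.

### 3.3 Description of Cyclic HFL

A *design* is a partition of the clients into $M$ edges of equal size, together with a ring order. We number the edge rounds $t=1,2,\dots$ and call them *slots*. A global round consists of $MR$ slots.

In each slot, the active edge server chooses $K$ query points for each of its clients and receives the replies. The points may depend arbitrarily on all earlier replies and on private randomness. Messages along the ring are unrestricted. Section 4.4 treats sequential local steps.

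For a given design and profile, $T^*$ is the least $T\ge1$ such that, in every dimension, some algorithm reaches the goal on all instances within $T$ global rounds.

## 4 Convergence Theory

A *window* $I$ is a set of consecutive slots, possibly empty. We write $(s,t)$ for the slots strictly between $s$ and $t$. Let $m_j(I)$ be the number of calls that client $j$ answers during $I$, and put
$$V_I(a)=\sigma^2\sum_{j:\,m_j(I)>0}\frac{a_j^2}{m_j(I)}.$$
Set $V_I(a)=\infty$ if $a_j\ne0$ for some client with $m_j(I)=0$. This is the variance with which $I$ can estimate $\nabla F_a$ at one point.

**Definition** (Worth and speed). A window $I$ *supports* $\ell\ge1$ if some $a$ satisfies
$$\rho(\bar a-a)\le L\ell^{-q},\qquad V_I(a)\le\nu\ell^{1-q}.\tag{2}$$
Its *worth* $\ell(I)\in[1,\infty]$ is the supremum of the supported values. Put $\theta(0)=0$ and
$$\theta(t)=\min_{0=t_0<t_1<\dots<t_k=t}\ \sum_{r=1}^k\ell\big((t_{r-1},t_r)\big),\qquad \mathsf P(T)=\theta(MRT+1).$$
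The *speed* of the design is $v=\inf_{T\ge1}\mathsf P(T)/T$.

Every window supports $1$, by taking $a=0$, and the empty window has worth $1$. Condition (2) is a convex feasibility problem, and $\theta$ is a shortest-path distance.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold with $S\ge C$, and with $\Delta\ge C\epsilon$ in the strongly convex case. Put $\mathsf L=\log(2+v)$. For every design, every profile and every $\sigma\ge0$,*
$$T^*\ge\frac{c\,S}{v\log S}.$$
*Conversely, the following upper bounds hold.*

***Strongly convex:*** *if $K\ge C(1+v)\mathsf L$, then $T^*\le C\big(1+\mathsf L^3S/v\big)\log(\Delta/\epsilon)$.*

***General convex:*** *if $K\ge C(1+v)\mathsf L$, then $T^*\le C\big(1+\mathsf L^3S/v\big)$.*

***Non-convex:*** *if $K\ge C\mathsf L$, then $T^*\le C\big(1+\mathsf L^3S/v\big)$.*

Since $v\le MR$, a value of $K$ independent of $\epsilon$ always suffices.

**Corollary 4.2.** *For the profile (1) with $\delta_g\le L$ and $M\ge2$,*
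$$\frac1v=\Theta\Big(\Big(\frac{\delta_g}{L}\Big)^{1/q}+\frac1{MR}+\frac{\sigma^2}{MNRK\nu}\Big).$$
*In particular, the intra-edge constant $\delta_c$ does not affect the order of the speed.*

### 4.1 Convergence Rate

With $v_\sigma=MNRK\nu/\sigma^2$, every design satisfies
$$\tfrac18\min\{1,v_\sigma\}\le v\le\min\{MR,8v_\sigma\}.\tag{3}$$
When $v_\sigma\le1$, noise dominates and all designs are equivalent. Theorem 4.1 then gives, up to logarithms, the rates $1/(MNRKT)$ and $1/\sqrt{MNRKT}$ highlighted in [CHFL]. When $v_\sigma$ is large, designs can differ by a factor of order $MR$.

The two bounds use the shortest path in dual ways. For the lower bound, a window of small worth yields a separating hyperplane, which describes a piece of the objective that the window cannot see. We chain these pieces along a shortest path. For the upper bound, we use $\theta$ as a clock. Every window of duration about $d$ on this clock supports $d$, so a single algorithm serves all rings.

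### 4.2 Effect of Data Heterogeneity

Under label skew, let $\pi_c$ be the fraction of shards with label $c$, and let $m_c(I)$ be the number of calls to that label during $I$. Optimizing the weights within each label shows that $I$ supports $\ell$ exactly when some $b_c\in[0,\pi_c]$ satisfy
$$\sum_c(\pi_c-b_c)\le\ell^{-q},\qquad\sigma^2\sum_{c:\,m_c(I)>0}\frac{b_c^2}{m_c(I)}\le\nu\ell^{1-q},\tag{4}$$
with $b_c=0$ whenever $m_c(I)=0$. Without noise, $\ell(I)$ is the label mass missing from $I$, raised to the power $-1/q$.

**Theorem 4.3.** *Under label skew, let $v^\star$ be the largest speed of any design, and let $n\ge2$.*

*(a) With probability at least $1-1/n$, a uniformly random design has $v\ge c\,v^\star/(R\log n)$. This holds simultaneously for all objective classes, accuracies and noise levels.*

*(b) For every fixed $\gamma\in(0,1)$, finding a design with $v\ge v^\star/R^{1-\gamma}$ is NP-hard, even when $\sigma=0$.*

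For constant $R$, random assignment is therefore optimal up to logarithms for every client population, whether $M<N$ or $M>N$.

### 4.3 Effect of Edge Round $R$

Without noise, the worth of a window depends only on which clients appear in it. If every edge misses a constant share of the label mass, then $v=O(M)$ however large $R$ is. If one edge holds all labels, then $v\ge R$. A large $R$ can thus favor building one complete edge over balancing all edges. This is the source of the hardness in Theorem 4.3(b).

### 4.4 Participation Pattern

An algorithm with $K$ sequential local steps fits our model with $(R,K)$ replaced by $(RK,1)$. The lower bound applies to it with the corresponding speed $v'$.

Let $\ell_{\max}$ be the largest worth of one original slot. Then $v'\le(1+\ell_{\max})v$: replace each slot $t_r$ of a path by its first and last sub-slots, which adds a window of worth at most $\ell_{\max}$. Hence Theorem 4.1 remains tight for local-step methods when $\ell_{\max}=O(1)$. This includes the case $\sigma^2>4NK\nu$, and the case where every edge misses a constant share of the label mass.

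### 4.5 Discussion and Limitations

Our hard general convex instances have $\nabla F_j(x^*)=0$ for all $j$. Heterogeneity measured at the optimum therefore has no effect on the minimax complexity in that case.

The results have four limitations.

- The algorithms need the profile, which under label skew means the label histograms.
- They pass $O(\mathsf L)$ vectors in the non-convex case and $O(1+v)$ vectors in the convex cases. We do not know whether the conditions on $K$ are necessary.
- We do not determine the benefit of local steps when $\ell_{\max}$ is large.
- The hard instance is high-dimensional and depends on the design. The lower bound thus concerns a fixed ring, and does not cover orders redrawn at random in every round as in Algorithm 1 of [CHFL].

## 5 Examples

We report no experiments. We instead compute the speed for the kind of label partition used in [CHFL]. Take $\sigma=0$, single-label clients, and $Y\ge2$ equally frequent labels, where $Y$ divides both $M$ and $N$.

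| Design | Speed |
|---|---|
| Single-label edges, equal labels adjacent | $1/2\le v\le6$ |
| The same edges, labels in rotation | $M/(2Y)\le v\le6M/Y$ |
| Every edge holds all labels | $v=MR$ |

In the first two rows, any $MR$ or $YR$ consecutive slots, respectively, see every label. Lemma A.1(c) then gives the lower bounds. For the upper bounds, split each such period into two windows that each miss at least a third of the labels, and apply Lemma A.1(a). In the last row every nonempty window has infinite worth.

The first two designs have identical edges, and hence identical $\sigma_c$ and $\sigma_g$. Their speeds differ by a factor of order $M/Y$.

## 6 Conclusion

Up to logarithms, a shortest-path quantity determines the complexity of CHFL on a fixed ring. It accounts for grouping, order, heterogeneity and noise together, and it turns client clustering into a well-defined optimization problem. Under label skew, random assignment solves that problem up to $O(R\log n)$, and the dependence on $R$ is essentially unavoidable in polynomial time unless P = NP.

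## A Proofs

### A.1 Properties of the Speed

**Lemma A.1.**

*(a) The function $\theta$ is nondecreasing, $\theta(t)\le\theta(s)+\ell((s,t))$ for $s<t$, and $\theta(MRk+t)\le\theta(MRk)+\theta(t)$. Moreover $v=\lim_T\mathsf P(T)/T\le\theta(MR)\le\sum_I\ell(I)$ for every partition of the first global round into windows.*

*(b) Let $m=\sum_jm_j(I)>0$. If $\rho(\bar a-a)\le L/2$, then $V_I(a)\ge\sigma^2/(4m)$. If $I$ has at least $MR$ slots, then $V_I(\bar a)\le2\sigma^2/m$.*

*(c) If every window of $ut_0$ slots supports $u$, for all integers $u\ge1$, then $v\ge MR/(2t_0)$.*

*(d) Inequality (3) holds.*

*(e) $vT\le\mathsf P(T)\le\max\{2,10vT\}$.*

*Proof.* (a) Worth is monotone under inclusion and invariant under shifts by $MR$. The first three claims follow by truncating or concatenating paths. They make $\mathsf P$ subadditive, so Fekete's lemma gives the limit. They also give $\mathsf P(T)\le T\theta(MR)+1$. For the last inequality, use the path through the final slot of each window.

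(b) We have $L|1-\sum_ja_j|\le L/2$, so $\sum_ja_j\ge1/2$, and Cauchy–Schwarz gives the first claim. A window of at least $MR$ slots has $m_j(I)\ge m/(2n)$ for all $j$, which gives the second.

(c) A step with $t_r-t_{r-1}=g$ costs at least $\max\{1,\lfloor(g-1)/t_0\rfloor\}\ge g/(2t_0)$.

(d) Unit steps give $v\le MR$. For $\sigma>0$, let $t=\lceil\sigma^2/(4NK\nu)\rceil$. By (b), no window of $t-1$ slots supports $2$. Steps of size $t$ then give $v\le2MR/t\le8v_\sigma$. For the lower bound, apply (c) with $a=\bar a$ and $t_0=MR+\lceil2\sigma^2/(NK\nu)\rceil$.

(e) The first inequality is the definition of $v$. For the second, let $2\le s<\mathsf P(T)$, and cut $kT$ global rounds into $k$ blocks of $T$ rounds. Each block supports $s$, so by (b) it has $V(\bar a)\le8\nu s^{1-q}$. A window containing $b$ blocks therefore has worth at least $bs/8$. This follows from monotonicity if $b\le8$, and from the choice $a=\bar a$ if $b>8$.

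Take a shortest path for $kT$ rounds. Charge $s$ to each block. The blocks containing no $t_r$ lie inside windows of the path, so their charges total at most $8\mathsf P(kT)$. In any other block, the truncated path costs at least $\mathsf P(T)>s$. Each step of the path is used by at most two such blocks, so their charges total at most $2\mathsf P(kT)$. Hence $ks\le10\mathsf P(kT)$. Letting $k\to\infty$ gives $s\le10vT$. ∎

Let $H$ be the smallest power of two with $H\ge\max\{2,20v\}$, and let $J=1+\log_2H$. Then $H\ge\mathsf P(2)$ and $J=O(\mathsf L)$. A *scale* is one of the $J$ numbers $d\in\{1,2,4,\dots,H\}$.

For an integer $\lambda\ge1$, let $\tau_k=\min\{t:\theta(t)\ge2\lambda k\}$. We call the slots $\tau_{k-1}+1,\dots,\tau_k$ *tick $k$*.

**Lemma A.2.** *Every union $I$ of $d\ge1$ consecutive ticks has weights $a_I$ with*
$$\rho(\bar a-a_I)\le Ld^{-q},\qquad V_I(a_I)\le8\nu d^{1-q}/\lambda,$$
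*where $a_I=\bar a$ if $d=H$. Every such $I$ supports $d$. For $Z\ge2$, the first $Z$ ticks end within $W=\lceil(2\lambda Z+1)/v\rceil$ global rounds, and a window of $W$ global rounds has $V(\bar a)\le8\nu Z^{1-q}/\lambda$.*

*Proof.* First let $\lambda=1$. Since $\theta$ grows by at most $1$ per slot, $\theta(\tau_k)<2k+1$. Thus $\ell((\tau_k,\tau_{k+d}))>2d-1\ge d$, and $I$ supports $d$.

For general $\lambda$, the window $I$ splits into $\lambda$ windows of this kind. Average their weights. Convexity of $\rho$ preserves the first bound in (2), and Cauchy–Schwarz gives variance at most $\nu d^{1-q}/\lambda$.

Over fewer than $MR$ slots, $\theta$ grows by at most $\theta(2MR)\le H$, by Lemma A.1(a). Over $H$ ticks it grows by more than $2H-1$. So $H$ ticks contain at least $MR$ slots, and Lemma A.1(b) lets us replace the weights by $\bar a$ at the cost of a factor $8$. Finally, $\theta(MRW)\ge vW-1\ge2\lambda Z$, and the same replacement gives the last claim. ∎

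### A.2 Proof of Theorem 4.1: Upper Bounds

Write $G_I=\nabla F_{a_I}$. For a union $I$ of $d$ ticks, $G_I-\nabla f$ is $Ld^{-q}$-Lipschitz.

Suppose $y$ is known before $I$ starts and $K\ge w$. To *estimate $G_I(y)$ with share $1/w$*, each active client spends $\lfloor K/w\rfloor$ calls at $y$ in every slot of $I$. We average each client's replies and combine the averages with the weights $a_I$. The result is unbiased and has variance at most $2wV_I(a_I)$. Hats denote such estimates.

Both algorithms begin with $W$ warm-up rounds that query only $0$. They then start the clock and run for $Z$ ticks, using at most $2W$ global rounds in total.

#### A.2.1 Strongly Convex and General Convex

Take $\lambda=1$ and assume $K\ge8HJ$. Put $z_k=0$ for $k\le0$ and $A_k=k(k+1)/2$. For $k\ge1$, define
$$x_k=\frac1{A_k}\sum_{i=1}^ki\,z_i,\qquad y_k^d=\frac1{A_k}\sum_{i=1}^ki\,z_{\min\{i,k-d\}}.$$
We compute $z_k$ at the end of tick $k$. The point $y_k^d$ predicts $x_k$ and is known $d$ ticks in advance.

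Let $I^-_{k,d}$ consist of ticks $k-d+1,\dots,k$, and let $I^+_{k,d}$ consist of ticks $k+1,\dots,k+d$. For $1\le k\le Z$, put
$$P_k^d=G_{I^-_{k,d}}(y_k^d)-G_{I^-_{k,d}}(y_k^{2d}),\qquad Q_k^d=G_{I^+_{k,d}}(y_k^1)-G_{I^+_{k,d}}(y_k^d).$$
If $k\le d$, both points in $P_k^d$ are $0$ and we set $P_k^d=0$. Define a provisional gradient and its corrections by
$$g_k=\nabla f(y_k^H)+\sum_{d<H}P_k^d,\qquad c_k^d=Q_k^{2d}-Q_k^d-P_k^d\quad(d<H),$$
where sums over $d$ run over scales. Set both to zero for $k\notin[1,Z]$. Since $Q_k^1=0$ and $G_I=\nabla f$ at scale $H$,
$$g_k+\sum_{d<H}c_k^d=\nabla f(y_k^1).\tag{5}$$

**The algorithm.** We apply $c_k^d$ at tick $k+2d$, when it becomes available. Thus we put $u_k=kg_k+\sum_{d<H}(k-2d)c^d_{k-2d}$ and update
$$z_k=\arg\min_z\ \langle\hat u_k,z\rangle+\beta\sum_{e=1}^H\frac{\|z-z_{k-e}\|^2}{e^2}.\tag{6}$$
The output is $x_Z$. In the analysis we continue (6) until $Z'=Z+H$.

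Every occurrence of a gradient in some $u_k$ is estimated from *its own calls*, even when the same gradient occurs twice. A tick takes part in at most $8d$ estimates of scale $d$, so each of them can have share $1/(8dJ)$. Each then has variance at most $128J\nu$. The term $\nabla f(y_k^H)$ is estimated on $I^-_{k,H}$ when $k>H$. When $k\le H$ it equals $\nabla f(0)$, and we estimate it during the warm-up with share $1/\min\{H,Z\}$ and variance at most $16\nu$.

Let $\xi_k=\hat u_k-u_k$. The query points of $\hat u_k$ are determined by $z_1,\dots,z_{k-1}$, and its seeds have not influenced these iterates. Hence $\xi_k$ has conditional mean zero. There are at most $8JZ$ estimates, each with coefficient at most $Z$, so
$$\sum_k\mathbb E\|\xi_k\|^2\le1024J^2Z^3\nu.\tag{7}$$

Put $\gamma_e^2=\sum_{k\le Z'}\|z_k-z_{k-e}\|^2$ and $\mathcal E=\sum_{e=1}^H\gamma_e^2/e^2$. The next lemma shows that the damping in (6) pays for the delays at all scales together.

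**Lemma A.3.** $\displaystyle\sum_{d<H}\sum_{k=1}^Zk\langle c_k^d,z_k-z_{k+2d}\rangle\le128L\mathcal E$.

*Proof.* Let $\Sigma_d=\sum_{e=1}^d\gamma_e$ and $r_k^d=k\|x_k-y_k^d\|$. Since $k^2\le2A_k$,
$$r_k^d\le2\sum_{e=1}^d\|z_{k-d+e}-z_{k-d}\|.$$
Minkowski's inequality gives $(\sum_k(r_k^d)^2)^{1/2}\le2\Sigma_d$.

If every $G_I$ in $c_k^d$ is replaced by $\nabla f$, the terms cancel. We may therefore replace every $G_I$ by $G_I-\nabla f$, which gives
$$k\|c_k^d\|\le\frac{2L}{d^2}\big(r_k^1+r_k^d+r_k^{2d}\big).$$
Averaging $\gamma_{2d}\le\gamma_e+\gamma_{2d-e}$ over $e=1,\dots,2d$ gives $\gamma_{2d}\le\Sigma_{2d}/d$. By Cauchy–Schwarz, scale $d$ contributes at most
$$\frac{12L\Sigma_{2d}}{d^2}\,\gamma_{2d}\le\frac{12L\Sigma_{2d}^2}{d^3}\le\frac{24L}{d^2}\sum_{e=1}^{2d}\gamma_e^2.$$
The sum of $d^{-2}$ over scales $d\ge e/2$ is at most $16/(3e^2)$, which proves the lemma. ∎

Smoothness and convexity at $y_k^1$ give
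$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+kf^*+k\langle\nabla f(y_k^1),z_k-x^*\rangle+L\|z_k-z_{k-1}\|^2.$$
Sum over $k\le Z$ and use (5) and Lemma A.3:
$$A_Z(f(x_Z)-f^*)\le\sum_{k=1}^{Z'}\langle u_k,z_k-x^*\rangle+129L\mathcal E.$$
The optimality condition of (6) gives
$$\langle\hat u_k,z_k-x^*\rangle=\beta\sum_{e=1}^H\frac{\|z_{k-e}-x^*\|^2-\|z_k-x^*\|^2-\|z_k-z_{k-e}\|^2}{e^2}.$$
Since $\sum_{e\le H}1/e\le J$, the sum over $k$ is at most $\beta J\|x^*\|^2-\beta\mathcal E$. For the noise, $\mathbb E\langle\xi_k,z_{k-1}-x^*\rangle=0$ and
$$-\langle\xi_k,z_k-z_{k-1}\rangle\le\frac\beta2\|z_k-z_{k-1}\|^2+\frac{\|\xi_k\|^2}{2\beta}.$$
If $\beta\ge258L$, these bounds and (7) yield
$$\mathbb Ef(x_Z)-f^*\le\frac{2\beta J\|x^*\|^2}{Z^2}+\frac{1024J^2Z\nu}{\beta}.$$

Choose $Z=\lceil2^{15}J^3S\rceil$ and $\beta=LZ^2/(8JS^2)$. The right side is then at most $L\|x^*\|^2/(4S^2)+\epsilon/4$, and the run takes $O(1+J^3S/v)$ global rounds.

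In the general convex case this error is at most $\epsilon/2$. In the strongly convex case it is at most $\frac12(f(0)-f^*)+\epsilon/4$. Restarting from the output $\lceil\log_2(2\Delta/\epsilon)\rceil$ times then reaches the goal. ∎

#### A.2.2 Non-convex Case

Take $\lambda=256J^2$, $\eta=1/(8JL)$ and $Z=\lceil32JS\rceil$, and assume $K\ge2J$. Put $x_k=0$ for $k\le0$.

For tick $k$ and scale $d$, let $s_d=d(\lfloor k/d\rfloor-1)$, and let $I_d$ consist of ticks $s_d+1,\dots,s_d+d$. This is the last completed block of scale $d$. At the end of tick $k$, set $x_k=x_{k-1}-\eta g_k$ with
$$g_k=\hat G_{I_H}(x_{s_H})+\sum_{d<H}\big[\hat G_{I_d}(x_{s_d})-\hat G_{I_d}(x_{s_{2d}})\big].$$
A bracket is zero if $s_d<0$. If $s_H<0$, the first term is the warm-up estimate of $\nabla f(0)$.

The two points used by a block are determined by that block and are known before it starts. Each estimate can therefore have share $1/(2J)$ and variance at most $32J\epsilon/\lambda$.

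Since $s_1=k-1$, telescoping gives $g_k-\nabla f(x_{k-1})=b_k+\xi_k$. Here $\xi_k$ is the sampling error and $b_k$ is the error from using $G_I$ in place of $\nabla f$. Errors of distinct calls are orthogonal martingale differences, so $\mathbb E\|\xi_k\|^2\le64J^2\epsilon/\lambda=\epsilon/4$. Since $k-s_{2d}<4d$, with $g_i=0$ for $i\le0$ we have
$$\|b_k\|\le\sum_{d<H}\frac Ld\|x_{s_d}-x_{s_{2d}}\|\le L\eta\sum_{d<H}\frac1d\sum_{i=k-4d+1}^k\|g_i\|.$$
Minkowski's inequality gives $\sum_k\|b_k\|^2\le(4JL\eta)^2\sum_k\|g_k\|^2=\frac14\sum_k\|g_k\|^2$. By smoothness,
$$f(x_k)\le f(x_{k-1})-\frac\eta2\|\nabla f(x_{k-1})\|^2-\frac\eta4\|g_k\|^2+\eta\|b_k\|^2+\eta\|\xi_k\|^2.$$
Sum over $k$. A uniformly chosen $\hat x\in\{x_0,\dots,x_{Z-1}\}$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le2\Delta/(\eta Z)+\epsilon/2\le\epsilon$. The run takes $O(1+J^3S/v)$ global rounds. ∎

### A.3 Proof of Theorem 4.1: Lower Bound

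We show that $T$ rounds do not suffice if $\mathsf P(T)\le cS/\log S$. For large $S$, Lemma A.1(e) then gives the stated bound.

**Step 1: separating hyperplanes.** Take a shortest path for $\mathsf P(T)$, with windows $I_r=(t_{r-1},t_r)$ for $r=1,\dots,k$. Put
$$\ell_r=2\max_s2^{-|r-s|}\ell(I_s).$$
Then $\ell_r>\ell(I_r)$, consecutive values differ by a factor of at most $2$, and $\sum_r\ell_r\le6\mathsf P(T)$.

Because $I_r$ does not support $\ell_r$, the convex set $\{a:V_{I_r}(a)\le\nu\ell_r^{1-q}\}$ is disjoint from the open convex set $\{\bar a-u:\rho(u)<L\ell_r^{-q}\}$. So some $h^r\ne0$ satisfies $\langle h^r,a\rangle+\langle h^r,u\rangle\le\langle h^r,\bar a\rangle$ for all such $a$ and $u$. The right side is positive, and we normalize it to $1$. Optimizing separately over $u$ and $a$ gives
$$\langle h^r,\bar a\rangle=1,\qquad|\langle h^r,u\rangle|\le\frac{\ell_r^q}L\rho(u)\ \text{ for all }u,\qquad\nu\ell_r^{1-q}\sum_jm_j(I_r)(h_j^r)^2\le\sigma^2.\tag{8}$$

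**Step 2: the chain.** Let $b=\lceil2eC_1+\log_2(4S)\rceil$, where $C_1$ is the absolute constant in (9) below. Repeat each pair $(h^r,\ell_r)$ $b$ times, and reindex the result as $(h^i,\ell_i)$ for $i=1,\dots,Z=kb$. Call the copies of pair $r$ *group $r$*. The total $\Lambda=\sum_i\ell_i$ is at most $6b\mathsf P(T)$, so a small choice of $c$ makes $\Lambda/S$ as small as needed.

We now define smooth *links* $\phi_i$ on $\mathbb R^Z$, each depending only on coordinates $i-1$ and $i$, such that
$$\|\nabla^2\phi_i\|\le L\ell_i^{-q}/8,\qquad\|\nabla\phi_i\|^2\le C_1\nu\ell_i^{1-q}.\tag{9}$$
For scales $\alpha_i>0$ chosen below, write $\bar w_i=w_i/\alpha_i$ and $\bar w_0=1$. Let $\phi=\sum_i\phi_i$.

*Convex cases.* In the strongly convex case put $D^2=\epsilon/\mu$, so that $S^2=LD^2/\epsilon$ in both cases. Fix a smooth convex nondecreasing $\psi$ with bounded first and second derivatives, with $\psi=0$ on $(-\infty,1/4]$ and $\psi(1/2)=1$. Put
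$$\kappa_i=\ell_i/\Lambda,\qquad\alpha_i=D\sqrt{\kappa_i},\qquad\phi_i(w)=4\epsilon\kappa_i\,\psi\big((\bar w_{i-1}-\bar w_i)/\kappa_i\big).$$
Then $\|\nabla\phi_i\|^2\le C(\Lambda/S)\nu/\ell_i$ and $\|\nabla^2\phi_i\|\le C(\Lambda/S)^2L/\ell_i^2$, which gives (9). The point $(\alpha_i)_i$ has norm $D$, and all links and their gradients vanish there. Also $\phi(0)\le C\epsilon$. Since $\sum_i\kappa_i=1$, Jensen's inequality gives
$$\phi(w)\ge4\epsilon\,\psi(1-\bar w_Z)\ge4\epsilon\quad\text{if }|\bar w_Z|\le1/2.\tag{10}$$

*Non-convex case.* Fix smooth nondecreasing functions $\Psi,\Phi\ge0$. Let $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Let $\Phi'\ge1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. Put $\alpha_i=C_2\sqrt\epsilon\,\ell_i/L$ and
$$\phi_i(w)=4\sqrt\epsilon\,\alpha_i\big[\Psi(-\bar w_{i-1})\Phi(-\bar w_i)-\Psi(\bar w_{i-1})\Phi(\bar w_i)\big].$$
A large absolute constant $C_2$ gives (9). The oscillation of $\phi$ is at most $CC_2\epsilon\Lambda/L\le\Delta$. All partial derivatives of all links are nonpositive. If $|\bar w_Z|<1$, the first index $i$ with $|\bar w_i|<1$ therefore has
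$$\partial_i\phi(w)\le-4\sqrt\epsilon.\tag{11}$$

In all three cases, there is a $\vartheta\in(0,\alpha_Z/2]$ such that $\nabla\phi_i(w)=0$ whenever $i\ge2$ and $|w_{i-1}|,|w_i|\le\vartheta$.

**Step 3: the clients.** Fix a smooth radial 1-Lipschitz map $\chi_0$ that is the identity on the unit ball, has norm at most $2$, and has second derivative bounded by an absolute constant. Put $\chi(x)=\mathcal R\chi_0(x/\mathcal R)$, where $\mathcal R$ is large and independent of the dimension. Let $U$ have $Z$ uniformly random orthonormal columns $U_i$, and put $w(x)=U^\top\chi(x)$. Define
$$F_j(x)=\sum_ih_j^i\,\phi_i(w(x))+\frac L8\big(\|x\|-\mathcal R/2\big)_+^2+\frac\mu2\|x\|^2,$$
with $\mu=0$ outside the strongly convex case. By (8), $f$ is the same expression with every $h_j^i$ replaced by $1$.

We check Assumption 3.2. Splitting the links into odd and even ones, (8) and (9) show that $\sum_i\langle h^i,a\rangle\phi_i$ is $\rho(a)/4$-smooth. Its gradient is bounded by $\rho(a)$ times a constant independent of $a$ and $\mathcal R$. For large $\mathcal R$, its composition with $w$ is therefore $\rho(a)/2$-smooth. The remaining terms add at most $(L/4+\mu)|\sum_ja_j|\le\rho(a)/2$.

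In the convex cases, $\chi$ creates negative curvature only where $\|x\|\ge\mathcal R$, and only of size $O(1/\mathcal R)$. The radial penalty has curvature at least $L/8$ there, so $f-\frac\mu2\|\cdot\|^2$ is convex. Thus Assumption 3.3 holds in all cases. For plain smoothness and label skew, replacing $h^r$ by its normalized positive part preserves (8), so the clients themselves can be taken convex.

Next, every $x$ with $|w_Z(x)|\le\vartheta$ is a poor output. In the convex cases, $f^*\le\epsilon/2$ and (10) give $f(x)-f^*\ge3\epsilon$.

In the non-convex case we claim that $\|\nabla f(x)\|^2\ge4\epsilon$. Let $G=\sup\|\nabla\phi\|$. The claim is immediate if the gradient of the penalty has norm at least $G+2\sqrt\epsilon$. Otherwise $\|x\|<\mathcal R$, so $\chi$ is the identity near $x$. Take the index $i$ from (11). The gradient of the penalty is radial and vanishes for $\|x\|\le\mathcal R/2$. Its component along $U_i$ is thus at most $2\alpha_i(G+2\sqrt\epsilon)/\mathcal R\le2\sqrt\epsilon$, and (11) proves the claim.

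**Step 4: the oracle.** Let $\iota(x)$ be the largest $i$ with $|w_i(x)|>\vartheta$, or $0$ if there is none. Links beyond $\iota(x)+1$ have zero gradient at $x$. Put
$$p_j^i=\min\big\{1,\ C_1\nu\ell_i^{1-q}(h_j^i)^2/\sigma^2\big\},$$
with $p_j^i=0$ if $h_j^i=0$, and $p_j^i=1$ if $\sigma=0$ and $h_j^i\ne0$.

A call draws a seed $\omega$ uniformly from $[0,1]$. It returns $\nabla F_j(x)$, except that a nonzero contribution of link $i=\iota(x)+1$ is multiplied by $\mathbf 1[\omega<p_j^i]/p_j^i$. By (9), Assumption 3.1 holds.

Say that a call to client $j$ *opens* link $i$ if $\omega<p_j^i$. Let $\zeta_0=0$. Let $\zeta_t=\zeta_{t-1}+1$ if $\zeta_{t-1}<Z$ and some call in slot $t$ opens link $\zeta_{t-1}+1$, and let $\zeta_t=\zeta_{t-1}$ otherwise. This counter depends only on the seeds.

By (8), the expected number of calls in $I_r$ that open the links of group $r$ is at most $C_1$. The probability of $b$ or more such calls is at most $C_1^b/b!\le2^{-b}\le1/(4S)$. Since $k\le S$, with probability at least $3/4$ this happens for no $r$. On that event, $\zeta_{t_{r-1}}\le(r-1)b$ implies $\zeta_{t_r-1}<rb$, and hence $\zeta_{t_r}\le rb$. By induction, $\zeta_{MRT}<Z$.

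**Step 5: randomized algorithms.** Fix the seeds and the algorithm's randomness. Consider a modified run in which, during slot $t$, the oracle computes $\iota$ using only indices $i\le\zeta_{t-1}$ and omits all links beyond $\iota+1$. Its replies in slot $t$ depend only on $U_1,\dots,U_{\zeta_t}$. Hence its queries in slot $t$ depend only on $U_1,\dots,U_{\zeta_{t-1}}$. We regard the output as a query in slot $MRT+1$.

For such a query $x$ and any $i>\zeta_{t-1}$, the column $U_i$ is conditionally uniform on a unit sphere in a subspace of dimension at least $\dim-Z$. Therefore $\mathbb E\,w_i(x)^2\le4\mathcal R^2/(\dim-Z)$. In sufficiently large dimension, Markov's inequality and a union bound show that all these coordinates are at most $\vartheta$ in absolute value with probability at least $3/4$. On that event the modified and true runs coincide.

With probability at least $1/2$, the output thus has $|w_Z(\hat x)|\le\vartheta$. By Step 3, its expected error is at least $3\epsilon/2$. Averaging over $U$ gives a fixed instance on which the algorithm fails. ∎

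### A.4 Proof of Corollary 4.2

Split the ring into two arcs that each miss at least $M/3$ edges. If an arc supports $\ell\ge2$ with weights $a$, then $\sum_ja_j\ge1/2$, and (1) gives $\rho(\bar a-a)\ge\delta_g/6$. Lemma A.1(a) now yields $v=O((L/\delta_g)^{1/q})$. Together with (3), this proves the upper bound on $v$.

For the lower bound, take $t_0=1+\lceil MR(2\delta_g/L)^{1/q}+2\sigma^2/(NK\nu)\rceil$, and consider a window of $ut_0$ slots. If it has at least $MR$ slots, use $a=\bar a$. Otherwise $2\delta_g\le Lu^{-q}$, and the weights $a_j=m_j/\sum_lm_l$ have $\rho(\bar a-a)\le2\delta_g$. In both cases the variance is at most $\nu/u$. Lemma A.1(c) finishes the proof. ∎

### A.5 Proof of Theorem 4.3

**Part (a).** Put $\Gamma=32\ln n$. For a label $c$, let $n_1\ge n_2\ge\cdots$ be the numbers of shards with that label held by the clients. For $1\le w\le M$, put $X_{c,w}=\sum_j\min\{n_j,n_w\}$. Note that $X_{c,w}\ge wn_w$.

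*Label counts in a random design.* Let $E_w=\lceil\Gamma M/w\rceil$. We claim that, with probability at least $1-1/n$, every window containing $E_w$ consecutive complete edge visits satisfies
$$m_c(I)\ge2RKX_{c,w}/w\quad\text{for all }c\text{ and }w.\tag{12}$$
This is trivial if $n_w=0$. If $E_w>M$, the window visits every edge at least $E_w/(2M)$ times, so (12) holds deterministically.

Otherwise the $E_w$ edges hold a uniformly random fraction $E_w/M$ of the clients. Their values $\min\{n_j,n_w\}$ lie in $[0,n_w]$, and their sum has mean at least $\Gamma X_{c,w}/w\ge\Gamma n_w$. A sum of $[0,1]$ values sampled without replacement, with mean $m$, falls below $m/2$ with probability at most $e^{-m/8}$ (Hoeffding, 1963). The failure probability here is thus at most $n^{-4}$. A union bound over $c$, $w$ and the first edge proves the claim. This event does not involve $q$, $\nu$ or $\sigma$.

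*Comparison with the best design.* Let $d$ be an integer with $2R\le d\le v^\star/32$, and put $w=\lfloor v^\star/(32d)\rfloor$. In the best design, the first global round contains at least $\lfloor v^\star/2\rfloor$ ticks with $\lambda=1$, by Lemma A.1(a). Cut them into windows of $d$ ticks and keep every other window. Each discarded window has at least $R$ slots. We obtain $4w$ windows that share no edge and each support $d$. Let $b^{(1)},\dots,b^{(4w)}$ be their weights in (4).

Fix a label $c$. At most $w$ of these windows contain one of the $w$ clients with the most shards of that label. At most $w$ others hold more than $X_{c,w}/w$ such shards. So at least $2w$ windows have $m_c\le RKX_{c,w}/w$. Let $b_c$ be the average of $b_c^{(i)}$ over those windows.

For any window $I$ of the random design satisfying (12), Jensen's inequality gives
$$\sum_c(\pi_c-b_c)\le2d^{-q},\qquad\sigma^2\sum_{c:\,m_c(I)>0}\frac{b_c^2}{m_c(I)}\le\nu d^{1-q}.$$
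Moreover $b_c=0$ whenever $m_c(I)=0$. Hence $I$ supports $d/2$. Since $v^\star\le MR$ and $w\ge v^\star/(64d)$, we have $E_w+1\le66\Gamma Md/v^\star$. So every window of at least $66\Gamma MRd/v^\star$ slots supports $d/2$.

*Conclusion.* Put $t_0=\lceil132\Gamma MR^2/v^\star\rceil$, and consider a window of $ut_0$ slots. If $u\le v^\star/(64R)$, it supports $u$ by the previous paragraph with $d=2Ru$. Otherwise it has at least $MR$ slots. Lemma A.1(b) and $v^\star\le8v_\sigma$ then give $V(\bar a)\le\nu/u$, so it again supports $u$. Lemma A.1(c) yields $v\ge v^\star/(266\,\Gamma R)$.

**Part (b).** Exact Cover by 3-Sets asks whether a given family of triples contains $N$ triples covering a universe of $3N$ elements. It is NP-complete (Garey & Johnson, 1979). We may assume that every element lies in some triple, and we duplicate triples until their number is $MN$ for an integer $M$.

Let the elements be labels, and let the triples be clients with $B=3$ shards. Set $\sigma=0$ and $R=\lceil n^{3/\gamma}\rceil$.

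If an exact cover exists, place it in one edge. Every window meeting that edge has infinite worth, so a path of finite cost must stop at all $R$ of its slots in each round. Hence $v^\star\ge R$.

If no edge of a design holds all labels, then each edge misses mass at least $1/n$. Lemma A.1(a) gives $v\le Mn\le n^2$.

When a cover exists, any design with $v\ge v^\star/R^{1-\gamma}\ge n^3$ must therefore have an edge that holds all labels. That edge is an exact cover. ∎
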